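\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Rov}{\mathcal{R}}
\newcommand{\convd}{\stackrel{d}{\longrightarrow}}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}

\title{A Short Proof of the Sine-Gaussian Law for \\ One-Step QAOA in the Spiked Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Basso and Mei showed that one step of the quantum approximate optimization algorithm (QAOA) weakly recovers the signal in a spiked $q$-tensor at signal-to-noise ratio $\Theta(n^{(q-1)/2})$, that no choice of angles succeeds below this scale, and that the overlap at this scale follows a sine-Gaussian law. We give a short and elementary proof of their full theorem. The $k$-th moment of the overlap is governed by the state of only $k$ qubits, and the central limit theorem shows that this state tends to a Gaussian mixture of product states. No generating function, multinomial sum or discrete Fourier transform is needed.

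The same computation recovers their signal-boosting theorem. With one additional covariance estimate, it also shows that the sine-Gaussian law holds for a typical instance, which answers a question of theirs at depth one.
\end{abstract}

\section{Introduction}

An instance of the spiked tensor model of order $q\ge2$ is a random array
\begin{equation}\label{eq:model}
Y=\lambda_n n^{-q/2}\,u^{\otimes q}+n^{-1/2}\,W\in(\mathbb R^n)^{\otimes q}.
\end{equation}
The signal $u$ is uniform on $\{\pm1\}^n$, the $n^q$ entries of $W$ are standard Gaussians independent of each other and of $u$, and $\lambda_n\ge0$ is the signal-to-noise ratio (SNR). An estimator $z\in\{\pm1\}^n$ computed from $Y$ achieves \emph{weak recovery} if the mean square of its overlap $u\cdot z/n$ stays bounded away from zero as $n\to\infty$ with $q$ fixed.

One can produce such an estimator by running the QAOA \cite{FGG14} on the log-likelihood and measuring. Zhou, Basso and Mei \cite{ZBM24} initiated the analysis of this procedure. Their main theorem locates the weak recovery threshold of $1$-step QAOA at $\lambda_n=\Theta(n^{(q-1)/2})$. It also identifies the limiting overlap as a multiple of the sine of a rescaled power of a Gaussian. Their proof, the only earlier one that we know of, evaluates the moment-generating function of the overlap by a long combinatorial calculation.

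\paragraph{Our contribution.}
We prove this theorem (Theorem~\ref{thm:main} below) with its original hypotheses and conclusions by computing the reduced state of a fixed number of qubits. The complete proof consists of Appendices~\ref{app:state} and~\ref{app:main} and takes less than two pages. Its only inputs are the characteristic function of a Gaussian, the central limit theorem for independent signs, and the Weierstrass approximation theorem.

Two further results follow with little extra work, and neither is used in the main proof. Theorem~\ref{thm:typical} shows that the sine-Gaussian law holds without averaging over the instance, which was left open in \cite{ZBM24}. Theorem~\ref{thm:boost} is the signal-boosting theorem of \cite{ZBM24}.

\section{Background and related work}

\subsection{The spiked tensor model and its thresholds}

The model is due to Richard and Montanari \cite{RM14}. For the prior used here, Chen \cite{Che19} showed that the information-theoretic transition occurs at constant SNR. Spectral methods based on tensor unfolding work at the much larger scale $n^{(q-2)/4}$ \cite{RM14,HSS15}, and Hastings \cite{Has20} gave a quantum speedup for a more elaborate spectral method. A single step of tensor power iteration from a random start has threshold $n^{(q-1)/2}$ \cite[Proposition~3.3]{ZBM24}, the same as a single step of the QAOA.

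\subsection{The one-step QAOA}

We work in $(\mathbb C^2)^{\otimes n}$ with orthonormal basis $\{|z\rangle:z\in\{\pm1\}^n\}$. In the basis $(|{+1}\rangle,|{-1}\rangle)$ of one qubit, the Pauli matrices are
\[
\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_y=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad
\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Let $X_j$ be $\sigma_x$ acting on qubit $j$, and put $B=\sum_jX_j$ and $|s\rangle=2^{-n/2}\sum_z|z\rangle$. We regard the cost $C(z)=n^{-(q-2)/2}\,Y\cdot z^{\otimes q}$ as a diagonal operator, where the dot is the Euclidean inner product. Given deterministic angles $(\gamma_n,\beta_n)$, the algorithm prepares
\begin{equation}\label{eq:state}
|\gamma_n,\beta_n\rangle=e^{-i\beta_nB}e^{-i\gamma_nC}|s\rangle
\end{equation}
and outputs $z$ with probability $|\langle z|\gamma_n,\beta_n\rangle|^2$. Its overlap is $\Rov=u\cdot z/n\in[-1,1]$. We write $\langle\,\cdot\,\rangle$ for the average over this measurement with the instance held fixed, and $\E$ for the average over the instance.

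For a unit vector $\psi$, the \emph{reduced state} of the first $k$ qubits is the matrix
\begin{equation}\label{eq:reduced}
\rho(a,b)=\sum_{w\in\{\pm1\}^{n-k}}\psi(a,w)\overline{\psi(b,w)},\qquad a,b\in\{\pm1\}^k.
\end{equation}
Directly from this definition, $\langle\psi|A\otimes I|\psi\rangle=\tr(A\rho)$ for every operator $A$ on those $k$ qubits.

\paragraph{Earlier analyses.}
The proof in \cite{ZBM24} builds on the generating-function method of Farhi, Goldstone, Gutmann and Zhou \cite{FGGZ22}, which Claes and van Dam \cite{CvD21} applied to mixed spin glasses at depth one. We keep four ingredients of \cite{ZBM24}: the reduction to the all-ones signal, the exact Gaussian average over $W$, the central limit theorem as the source of the Gaussian in the limit, and the separate treatment of bounded and unbounded $\gamma_n$.

Conjugating a few Pauli operators through the circuit is a standard way to compute depth-one expectations \cite{WHJR18,OvDM22}. The closest work in viewpoint is by Boulebnane et al.\ \cite{BKS+26}. They prove by a cavity argument that, for spin glasses without a spike, any fixed set of qubits decouples at any fixed depth. Our limit \eqref{eq:mixture} without a spike is a depth-one case of this phenomenon. With a spike at the threshold scale the qubits remain correlated, and they decouple only conditionally on a shared Gaussian. For permutation-symmetric costs in a different scaling, Fin\v zgar, Leib and Wybo \cite{FLW26} linearize the phase and find an output magnetization given by the sine of a deterministic angle.

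\paragraph{Other related ideas.}
For $q=2$ the signal part of $C$ is the one-axis twisting Hamiltonian of Kitagawa and Ueda \cite{KU93}. Mixtures of product states are the limits that the quantum de Finetti theorem \cite{HM76} leads one to expect. Our passage from $k$ coordinates to the $k$-th moment is the classical comparison of sampling with and without replacement for exchangeable sequences \cite{DF80}. The proofs below do not invoke a result from any of the works cited in this section.

\section{Main results}

Throughout, $\gamma_n\in\mathbb R$, $\beta_n\in[0,2\pi]$, $G\sim\mathcal N(0,1)$, and $\Lambda_n=\lambda_n/n^{(q-1)/2}$. Given real numbers $(\gamma,\beta,\Lambda)$, we set
\begin{equation}\label{eq:m}
m(g)=e^{-2q\gamma^2}\sin(2\beta)\sin(2q\Lambda\gamma\,g^{q-1}).
\end{equation}

\subsection{Threshold and limiting overlap for one-step QAOA}

\begin{theorem}[Threshold and sine-Gaussian law; Theorem 1 of \cite{ZBM24}]\label{thm:main}
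The overlap of $1$-step QAOA in the model \eqref{eq:model} has the following properties.
\begin{enumerate}
\item[(a)] If $\Lambda_n\to0$, then $\E\langle\Rov^2\rangle\to0$ for every sequence of angles $(\gamma_n,\beta_n)$.
\item[(b)] If
\begin{equation}\label{eq:regime}
(\gamma_n,\beta_n,\Lambda_n)\to(\gamma,\beta,\Lambda)\in\mathbb R^3,
\end{equation}
then $\Rov\convd m(G)$ under the joint law of the instance and the measurement.
\item[(c)] If \eqref{eq:regime} holds with $\Lambda>0$, $\gamma>0$ and $\beta\notin\frac\pi2\mathbb Z$, then $\lim_{n\to\infty}\E\langle\Rov^2\rangle>0$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:sketch} explains the idea. Appendix~\ref{app:state} derives the two finite-$n$ formulas that we need, and Appendix~\ref{app:main} takes their limit.

\begin{remark}[Meaning of the three factors]
In the proof, the spike rotates every qubit about the $\sigma_z$ axis by the same random angle $2q\Lambda\gamma G^{q-1}$. The noise shortens each Bloch vector by the factor $e^{-2q\gamma^2}$. The mixer $e^{-i\beta B}$ then transfers a fraction $\sin(2\beta)$ of the $\sigma_y$ component to the measured axis.
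\end{remark}

\subsection{Limiting overlap for a typical instance}

Theorem~\ref{thm:main}(b) does not say whether the randomness of $m(G)$ comes from the tensor or from the measurement. On the basis of simulations, \cite[Remark~3.2 and Section~6]{ZBM24} suggested that it comes from the measurement alone. We confirm this.

\begin{theorem}[Sine-Gaussian law for a typical instance]\label{thm:typical}
Under \eqref{eq:regime}, every continuous $f:[-1,1]\to\mathbb R$ satisfies
\[
\lim_{n\to\infty}\E\big|\langle f(\Rov)\rangle-\E_G f(m(G))\big|=0.
\]
\end{theorem}

See Appendix~\ref{app:typical} for the proof.

\subsection{Boosting from a biased initial state}

Fix $\delta\in[0,\pi/4]$. Let $\phi_1,\dots,\phi_n$ be i.i.d.\ and independent of the instance, equal to $\pi/4-\delta$ with probability $\kappa_n/n$ and to $\pi/4$ otherwise. The biased algorithm replaces $|s\rangle$ in \eqref{eq:state} by $\bigotimes_{j=1}^n(\cos\phi_j|u_j\rangle+\sin\phi_j|{-u_j}\rangle)$.

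\begin{theorem}[Signal boosting; Theorem 2 of \cite{ZBM24}]\label{thm:boost}
Fix the angles $(\gamma,\beta)$ and $c\in(1/2,1)$. If $\kappa_n/n^c\to\alpha$ and $\lambda_n/n^{(1-c)(q-1)}\to\Lambda$ with $\alpha,\Lambda$ finite, then the overlap of the biased algorithm converges in probability to $m(\alpha\sin2\delta)$.
\end{theorem}

The formula in \cite{ZBM24} corresponds to the normalization $\alpha=1$. See Appendix~\ref{app:boost} for the proof.

\section{Sketch of the technique}\label{sec:sketch}

\paragraph{How the sine-Gaussian law arises.}
Take the signal to be all ones. By symmetry, the $k$-th moment of $\Rov$ is essentially the mean of $z_1\cdots z_k$. In this quantity the mixer cancels on the other $n-k$ qubits, so those qubits enter only as independent fair signs. Their sum is approximately $\sqrt n\,G$. Linearized at this value, the spike acts on each of the $k$ chosen qubits as a field of strength $q\Lambda G^{q-1}$. The noise multiplies an entry $\rho(a,b)$ of their reduced state by $e^{-2q\gamma^2}$ for each coordinate where $a$ and $b$ differ. Both effects factor over the $k$ qubits. Given $G$, the output bits are therefore asymptotically independent with mean $m(G)$.

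\paragraph{Comparison with the original proof.}
The observable $e^{\zeta\Rov}$ used in \cite{ZBM24} involves all $n$ qubits, so the cancellation above is not available. Its mean is a complex-weighted multinomial sum over eight occupation numbers. After a change of variables, that proof decouples the sum by a family of discrete Fourier transforms, inverts them in the limit, and dominates the resulting infinite series. Part (a) needs a further expansion and estimate of the second derivative at $\zeta=0$. These steps take eight lemmas \cite[Appendices~A and~B]{ZBM24}. Here we take the entrywise limit of one $2^k\times2^k$ matrix with $k$ fixed, and the same formula for its entries gives part (a).

\section{Discussion}

At depth one, the threshold, the sine-Gaussian law, its validity for typical instances, and signal boosting all follow from the reduced state of a few qubits. The argument relies on there being a single cost layer. At larger depth the remaining qubits pass through mixers between cost layers, and they can no longer be treated as classical signs. We therefore do not prove the heuristic multi-step formula of \cite[Claim~3.7]{ZBM24}. A natural approach to it would be to add a spike to the cavity analysis of \cite{BKS+26}.

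\appendix

\section{The reduced state of \texorpdfstring{$k$}{k} qubits}\label{app:state}

We first reduce to $u=(1,\dots,1)$. The unitary $\prod_{j:u_j=-1}X_j$ sends $|z\rangle$ to $|u_1z_1,\dots,u_nz_n\rangle$, fixes $|s\rangle$, and commutes with $B$. Conjugating $C$ by it replaces $u$ by $(1,\dots,1)$ and changes the signs of some entries of $W$, which preserves the law of $W$. So, writing $S_x$ for the sum of the entries of a string $x$, we may assume from now on that
\begin{equation}\label{eq:cost}
C(z)=n^{-(q-1)/2}\big(\Lambda_nS_z^q+W\cdot z^{\otimes q}\big),\qquad \Rov=S_z/n.
\end{equation}

Fix $k\ge1$ and take $n>k$. Let $\rho_n$ be the reduced state of the first $k$ qubits of $e^{-i\gamma_nC}|s\rangle$, and let
\[
M_\beta=e^{i\beta\sigma_x}\sigma_ze^{-i\beta\sigma_x}=\cos(2\beta)\,\sigma_z+\sin(2\beta)\,\sigma_y.
\]

\begin{lemma}[Moments and matrix entries]\label{lem:state}
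For all values of the parameters,
\begin{equation}\label{eq:moment}
\big|\E\langle\Rov^k\rangle-\tr\big(M_{\beta_n}^{\otimes k}\,\E\rho_n\big)\big|\le k^2/n.
\end{equation}
If $a,b\in\{\pm1\}^k$ differ in $d$ coordinates, then
\begin{equation}\label{eq:entries}
\E\rho_n(a,b)=2^{-k}\,e^{-\gamma_n^2v_n}\,\E_w e^{-i\gamma_n\Lambda_nD_n},
\end{equation}
where $w$ is uniform on $\{\pm1\}^{n-k}$ and
\[
v_n=\frac{n^q-(n-2d)^q}{n^{q-1}},\qquad
D_n=\frac{(S_w+S_a)^q-(S_w+S_b)^q}{n^{(q-1)/2}}.
\]
\end{lemma}

\begin{proof}
Since $e^{-i\beta B}=(e^{-i\beta\sigma_x})^{\otimes n}$, we have $e^{i\beta B}(\sigma_z^{\otimes k}\otimes I)e^{-i\beta B}=M_\beta^{\otimes k}\otimes I$. Hence
\begin{equation}\label{eq:correlation}
\langle z_1\cdots z_k\rangle=\tr\big(M_{\beta_n}^{\otimes k}\rho_n\big).
\end{equation}
Now $\langle\Rov^k\rangle$ is the average of $\langle z_{j_1}\cdots z_{j_k}\rangle\in[-1,1]$ over all $n^k$ index tuples. Permuting the coordinates preserves $|s\rangle$, $B$ and the law of $C$, so every term with distinct indices has the same law as \eqref{eq:correlation}. The tuples with a repeated index form a fraction at most $\binom k2/n$. This proves \eqref{eq:moment}.

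Next, the definition \eqref{eq:reduced} gives
\begin{equation}\label{eq:rho}
\rho_n(a,b)=2^{-k}\,\E_w e^{-i\gamma_n\Delta(w)},\qquad \Delta(w)=C(a,w)-C(b,w).
\end{equation}
For fixed $w$, by \eqref{eq:cost}, the variable $\Delta(w)$ is Gaussian with mean $\Lambda_nD_n$. Because $(a,w)\cdot(b,w)=n-2d$, its variance is
\[
n^{1-q}\,\big\|(a,w)^{\otimes q}-(b,w)^{\otimes q}\big\|^2=2v_n.
\]
Averaging \eqref{eq:rho} over $W$ with the Gaussian characteristic function gives \eqref{eq:entries}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:b}

Put $r=e^{-2q\gamma^2}$ and $\theta=2q\Lambda\gamma G^{q-1}$. Fix $k$, $a$ and $b$, and let $n\to\infty$ in \eqref{eq:entries}. Clearly $v_n\to2qd$. By the mean value theorem, there is $\xi=\xi(w)\in[-k,k]$ such that
\begin{equation}\label{eq:mvt}
D_n=q\,(S_a-S_b)\Big(\frac{S_w+\xi}{\sqrt n}\Big)^{q-1}.
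\end{equation}
The central limit theorem gives $S_w/\sqrt n\convd G$, so $\gamma_n\Lambda_nD_n\convd\theta\,(S_a-S_b)/2$. As $t\mapsto e^{-it}$ is bounded and continuous,
\[
\E\rho_n(a,b)\longrightarrow 2^{-k}r^d\,\E_G e^{-i\theta(S_a-S_b)/2}
=\E_G\prod_{j=1}^k\Big(\tfrac12\,r^{\mathbf 1\{a_j\ne b_j\}}e^{-i\theta(a_j-b_j)/2}\Big).
\]
In matrix form, this says
\begin{equation}\label{eq:mixture}
\E\rho_n\longrightarrow\E_G\big[\omega^{\otimes k}\big],\qquad
\omega=\frac12\begin{pmatrix}1&re^{-i\theta}\\ re^{i\theta}&1\end{pmatrix}.
\end{equation}
We have $\tr(\sigma_z\omega)=0$ and $\tr(\sigma_y\omega)=r\sin\theta$, so $\tr(M_\beta\omega)=m(G)$. Since $M_{\beta_n}\to M_\beta$, Eq.~\eqref{eq:moment} yields
\begin{equation}\label{eq:limit}
\E\langle\Rov^k\rangle\longrightarrow\E_G\big[(\tr M_\beta\omega)^k\big]=\E_G\big[m(G)^k\big]\qquad\text{for every }k\ge1.
\end{equation}
Both $\Rov$ and $m(G)$ take values in $[-1,1]$, where polynomials are uniformly dense in the continuous functions. Thus $\Rov\convd m(G)$, which is (b).

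Under the hypotheses of (c), we have $\sin(2\beta)\ne0$ and the law of $\theta$ has no atoms. So $m(G)\neq0$ almost surely, and the limit in \eqref{eq:limit} is positive for $k=2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

It is enough to show that every subsequence has a further subsequence along which $\E\langle\Rov^2\rangle\to0$. Choose the further subsequence so that $\beta_n\to\beta$ and either $\gamma_n\to\gamma\in\mathbb R$ or $|\gamma_n|\to\infty$. Take $k=2$.

In the first case, the derivation of \eqref{eq:limit} applies along this subsequence with $\Lambda=0$. Then $m\equiv0$, so the limit is zero.

In the second case, \eqref{eq:entries} gives $|\E\rho_n(a,b)|\le e^{-\gamma_n^2v_n}\to0$ for $a\ne b$, because $v_n\to2qd>0$. The diagonal entries equal $1/4$. Hence $\E\rho_n\to I/4$, and \eqref{eq:moment} gives $\E\langle\Rov^2\rangle\to(\tr M_\beta)^2/4=0$. \qed

\section{Proof of Theorem~\ref{thm:typical}}\label{app:typical}

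We show that each entry of $\rho_n$ concentrates. Fix $k,a,b$, let $w,w'$ be independent and uniform on $\{\pm1\}^{n-k}$, and put $t=w\cdot w'$. Given $w$ and $w'$, the variables $\Delta(w)$ and $\Delta(w')$ in \eqref{eq:rho} are jointly Gaussian. Each has variance $2v_n$, and their covariance is
\[
c_n=2n^{1-q}\big[(t+k)^q-(t+k-2d)^q\big].
\]
The mean value theorem gives $|c_n|\le4qd\,\big((|t|+k)/n\big)^{q-1}$. Since $\E_{w,w'}t^2\le n$ and $q\ge2$, it follows that $c_n\convp0$. Expanding the square with \eqref{eq:rho} and averaging over $W$ first, we obtain
\[
\E\big|\rho_n(a,b)-\E\rho_n(a,b)\big|^2\le4^{-k}\,\E_{w,w'}\Big|e^{-\gamma_n^2(2v_n-c_n)}-e^{-2\gamma_n^2v_n}\Big|.
\]
The integrand is at most $1$ because $|c_n|\le2v_n$, and it tends to zero in probability because $\gamma_n$ is bounded. So the right side tends to zero.

Let $\mu_k=\E_G[m(G)^k]$. Together with \eqref{eq:correlation} and \eqref{eq:mixture}, the bound above shows that $\E|\langle z_1\cdots z_k\rangle-\mu_k|\to0$. Averaging over index tuples as in the proof of Lemma~\ref{lem:state} gives
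\[
\E\big|\langle\Rov^k\rangle-\mu_k\big|\le\E\big|\langle z_1\cdots z_k\rangle-\mu_k\big|+k^2/n\longrightarrow0.
\]
This proves the theorem for polynomials $f$, and uniform approximation extends it to continuous $f$. \qed

\section{Proof of Theorem~\ref{thm:boost}}\label{app:boost}

The unitary at the start of Appendix~\ref{app:state} maps the biased state for $u$ to the biased state for $(1,\dots,1)$, so we may again assume \eqref{eq:cost}. Let $\rho_n$ now be defined from the biased state, and let $\E$ include the average over the $\phi_j$. The averaged initial density matrix is $\tau_n^{\otimes n}$, where
\[
\tau_n=\frac12\begin{pmatrix}1+\epsilon_n&\eta_n\\ \eta_n&1-\epsilon_n\end{pmatrix},\qquad
\epsilon_n=\frac{\kappa_n}n\sin2\delta,\qquad \eta_n=1-\frac{\kappa_n}n(1-\cos2\delta).
\]
Permutation symmetry in law still holds, so \eqref{eq:moment} is unchanged. The computation of \eqref{eq:entries} now gives
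\[
\E\rho_n(a,b)=\Big(\prod_{j=1}^k\tau_n(a_j,b_j)\Big)\,e^{-\gamma^2v_n}\,\E_w e^{-i\gamma\Lambda_nD_n},
\]
where the entries of $w$ are independent signs of mean $\epsilon_n$. The product in parentheses tends to $2^{-k}$.

The sum $S_w$ has mean $(n-k)\epsilon_n$ and variance at most $n$. As $c>1/2$, Chebyshev's inequality gives $S_w/n^c\convp\alpha\sin2\delta$. By \eqref{eq:mvt},
\[
\Lambda_nD_n=q\,(S_a-S_b)\,\frac{\lambda_n}{n^{(1-c)(q-1)}}\Big(\frac{S_w+\xi}{n^c}\Big)^{q-1}
\convp q\,(S_a-S_b)\,\Lambda\,(\alpha\sin2\delta)^{q-1}.
\]
Therefore \eqref{eq:mixture} and \eqref{eq:limit} hold with $G$ replaced by the constant $\alpha\sin2\delta$. The cases $k=1$ and $k=2$ show that $\Rov\to m(\alpha\sin2\delta)$ in mean square, and hence in probability. \qed

\end{document}
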